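\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\sat}{\operatorname{\mathbf{sat}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}

\title[A short proof of local saturated stabilization]{A short proof of local
stabilization for fourth-order nonlinear parabolic equations with saturated controls}
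\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guzm\'an, Labra and Parada showed that a saturated modal feedback stabilizes the
Cahn--Hilliard and Kuramoto--Sivashinsky equations on an interval, locally and
exponentially in $H^2$, provided that its gain stabilizes the unstable modes. We give a
short self-contained proof. One linear estimate, obtained by squaring scalar equations,
leads to a contraction on the whole time half-line. For small data compatible with the
boundary conditions, this contraction gives global existence, uniqueness and decay
together, at every rate below that of the unsaturated linear closed loop. The same
argument applies to boundary feedback.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This note is concerned with the stabilization, by bounded actuators, of the
Cahn--Hilliard (CH) and Kuramoto--Sivashinsky (KS) equations. The first describes the
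separation of a binary mixture into two phases \cite{CH}. The second comes from the study
of chemical waves \cite{KT} and flame fronts \cite{Siv}. In both, a second-order term may
destabilize finitely many modes, while a fourth-order term damps the others.
\medskip

The model is the following. Fix $L,\lambda>0$ and $\delta,\nu\in\R$, and put
\[
\cN(y)=\delta y\partial_xy-\nu\partial_x^2(y^3).
\]
The choices $(\delta,\nu)=(1,0)$ and $(0,1)$ give KS and CH, respectively. Given
$b_1,\dots,b_m\in L^2(0,L)$, consider
\begin{equation}\label{eq:model}
\begin{cases}
\partial_ty+\lambda\partial_x^2y+\partial_x^4y+\cN(y)
=\displaystyle\sum_{k=1}^m b_k(x)\sat(u_k(t)),& t>0,\ x\in(0,L),\\
y(0,x)=y_0(x),& x\in(0,L),
\end{cases}
\end{equation}
where $\sat(s)=\max\{-\ell,\min\{s,\ell\}\}$ for a fixed level $\ell>0$. One of the
following sets of conditions is imposed at $x=0$ and $x=L$:
\begin{subequations}\label{eq:bc}
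\begin{align}
&y=\partial_xy=0&&\text{(clamped)},\label{eq:clamped}\\
&y=\partial_x^2y=0&&\text{(hinged)},\\
&\partial_xy=\partial_x^3y=0&&\text{(no flux)}.
\end{align}
\end{subequations}

Stabilizing a parabolic equation through its unstable modes is a classical method
\cite{Tri,CT}. It was used for the linear KS equation in \cite{Cer}, and for a CH system
in \cite{BCGM}. Mironchenko, Prieur and Wirth \cite{MPW} combined it with linear matrix
inequalities (LMIs) and a sector condition to treat a linear heat equation with saturated
inputs. Building on their work, Guzm\'an, Labra and Parada obtained local exponential
stability of \eqref{eq:model} in $H^2$ when the unstable modes are stabilizable
\cite[Theorem~4.2]{GLP}. Theirs is the only proof of that theorem known to us. It goes
through local well-posedness, a priori estimates, LMIs, an $H^2$ Lyapunov functional and a
nonlinear Gronwall inequality.

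One could also approach the theorem through the principle of linearized stability
\cite[Theorem~5.1.1]{Hen}, \cite[Chapter~9]{Lun}, since small states do not saturate the
actuators. Avoiding saturation in this way is a familiar device \cite{TGGQ,KF}. That route
rests on the theory of analytic semigroups. One shows that the closed-loop operator, in
general not self-adjoint, is sectorial, locates its spectrum, and identifies a fractional
power domain. The $L^2(0,T;H^4)$ regularity then calls for a maximal regularity theorem
\cite{deS}. For general stabilization results without saturation, we refer to
\cite{BT,PR,BH}. The closest in method is \cite[Section~4]{PR}, where a fixed point
argument passes from a stabilized linear system to the nonlinear one.
\medskip

Our contribution is a proof of \cite[Theorem~4.2]{GLP} that needs neither the Lyapunov
analysis nor the semigroup theory. It has two steps. First, the linear closed loop with a
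source term is solved mode by mode, with a bound independent of the time horizon. Second,
a single contraction inequality gives existence, uniqueness and decay. Any proof of local
existence by iteration already contains two such steps, so stability comes at almost no
further cost. The ingredients are not new. The cascade structure is that of
\cite{Tri,MPW,GLP}, squaring the equation is the usual proof of $L^2$ regularity for
self-adjoint operators, and contractions in exponentially weighted spaces belong to the
Lyapunov--Perron method (see \cite{Lun}). What we add is an arrangement in which nothing
more is required.

Section~\ref{sec:pre} fixes the notation. The two steps are carried out in
Sections~\ref{sec:lin} and~\ref{sec:nl}, and the main result is Theorem~\ref{th:main}. Two
complements follow, neither of which is used in its proof. Section~\ref{sec:regional}
recovers the regions of attraction of \cite{GLP} for the linear equation, and
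Section~\ref{sec:bdr} treats boundary feedback. Section~\ref{sec:concl} contains closing
comments.

\section{Preliminaries}\label{sec:pre}
We write $H^k=H^k(0,L)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and
inner product of $L^2=L^2(0,L)$. The letter $C$ denotes constants that do not depend on
the functions being estimated or on the time horizon. We use two elementary facts
\cite[Chapter~8]{Bre}: $\|v\|+\|v^{(k)}\|$ is an equivalent norm on $H^k$, and
$\|vw\|_{H^2}\le C\|v\|_{H^2}\|w\|_{H^2}$.

Fix one of the boundary conditions \eqref{eq:bc}. As in \cite{GLP}, the feedback is
defined in terms of the self-adjoint operator with compact resolvent
\[
\cA v=-v''''-\lambda v'',\qquad
D(\cA)=\{v\in H^4:\ v\text{ satisfies the boundary conditions}\}.
\]
Let $\sigma_1\ge\sigma_2\ge\cdots\to-\infty$ be its eigenvalues and $(e_j)$ a
corresponding orthonormal basis of eigenfunctions. Write $v_j=\langle v,e_j\rangle$. Let
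$V$ be the closure of $D(\cA)$ in $H^2$. In the clamped case, $V=H_0^2(0,L)$.

\begin{lemma}\label{lem:norms}
Let $\mu_j>0$ satisfy $\mu_j/|\sigma_j|\to1$. Then $(\sum_j\mu_jv_j^2)^{1/2}$ is
equivalent to $\|v\|_{H^2}$ on $V$, and $\|v\|_{H^4}^2\le C\sum_j\mu_j^2v_j^2$ on
$D(\cA)$.
\end{lemma}

\begin{proof}
For $v\in D(\cA)$, each of the conditions \eqref{eq:bc} gives
$\langle v'''',v\rangle=\|v''\|^2$. Hence
\[
\sum_j\Big(1+\frac{\lambda^2}{4}-\sigma_j\Big)v_j^2
=\|v\|^2+\Big\|v''+\frac\lambda2v\Big\|^2 .
\]
The weights on the left are at least $1$ (take $v=e_j$), so they are comparable to the
$\mu_j$. This proves the first claim on $D(\cA)$, and on $V$ by density. The second
follows from the first, Parseval's identity and
$\|v''''\|\le\|\cA v\|+\lambda\|v''\|$.
\end{proof}

\section{Internal stabilization: the linear closed loop}\label{sec:lin}
Let $n$ be the number of non-negative eigenvalues of $\cA$, and set
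\[
z=(y_1,\dots,y_n)^\top,\quad \bA=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\quad
\bB=(\langle b_k,e_j\rangle)_{j\le n,\,k\le m},\quad \bb=(b_1,\dots,b_m).
\]
If $n=0$, the terms containing $z$ are simply absent. We work under the hypothesis of
\cite{GLP}.

\begin{assumption}\label{as:K}
The gain $\bK\in\R^{m\times n}$ makes $\bA+\bB\bK$ Hurwitz, that is, all its eigenvalues
have negative real part.
\end{assumption}

With $u=\bK z$ and $\sat$ applied to each component, \eqref{eq:model} becomes
\begin{equation}\label{eq:closed}
\partial_ty=\cA y+\bb\sat(\bK z)-\cN(y),\qquad y(0)=y_0 .
\end{equation}
In this section we study the linear problem
\begin{equation}\label{eq:lin}
\partial_ty=\cA y+\bb\bK z+f,\qquad y(0)=y_0 .
\end{equation}
Fix any rate $a$ with
\begin{equation}\label{eq:rate}
0<a<a_*:=\min\big\{-\operatorname{Re}s:\
s\in\operatorname{spec}(\bA+\bB\bK)\cup\{\sigma_{n+1}\}\big\}.
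\end{equation}
For $0<T\le\infty$, with $[0,T]$ read as $[0,\infty)$ when $T=\infty$, put
\[
\|y\|_{E_T}^2=\sup_{t\in[0,T]}e^{2at}\|y(t)\|_{H^2}^2
+\int_0^Te^{2at}\|y(t)\|_{H^4}^2\,dt,\qquad
\|f\|_{F_T}^2=\int_0^Te^{2at}\|f(t)\|^2\,dt .
\]
Let $E_T\subset C([0,T];V)\cap L^2(0,T;D(\cA))$ and $F_T\subset L^2(0,T;L^2)$ be the
Banach spaces on which these norms are finite. For $T<\infty$, the space $E_T$ consists of
all functions in $C([0,T];H^2)\cap L^2(0,T;H^4)$ that satisfy the boundary conditions for
almost every $t$.

A \emph{solution on $[0,T]$} is an element of $E_T$ that takes the initial value and
satisfies the equation in the sense of distributions. All right-hand sides belong to
$L^2(0,T;L^2)$. The equation is therefore equivalent to its time-integrated form in
$L^2$, which can be checked on each Fourier coefficient.

\begin{proposition}\label{prop:lin}
Under Assumption~\ref{as:K} and \eqref{eq:rate}, there is $M>0$ with the following
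property. For all $0<T\le\infty$, $y_0\in V$ and $f\in F_T$, problem \eqref{eq:lin} has a
unique solution $y\in E_T$, and
\[
\|y\|_{E_T}\le M\big(\|y_0\|_{H^2}+\|f\|_{F_T}\big).
\]
\end{proposition}

\begin{proof}
Let $R=\|y_0\|_{H^2}+\|f\|_{F_T}$. By \eqref{eq:rate}, the matrix
$\bH=\bA+\bB\bK+a\bI$ is Hurwitz, and $\mu_j:=-\sigma_j-a>0$ for $j>n$. Put $\mu_j=1$ for
$j\le n$. In the unknowns $v_j=e^{at}y_j$ and $\zeta=(v_1,\dots,v_n)^\top$, the equation
reads
\begin{align}
\dot\zeta&=\bH\zeta+p, & p&=e^{at}(f_1,\dots,f_n)^\top,\label{eq:low}\\
\dot v_j+\mu_jv_j&=g_j\quad(j>n), & g&=e^{at}f+\bb\bK\zeta,\label{eq:high}
\end{align}
with $v_j(0)=\langle y_0,e_j\rangle$. These linear ODEs determine first $\zeta$ and then
every other $v_j$, which proves uniqueness. For existence, define the $v_j$ by these
equations and set
\[
S_j=\mu_j\sup_{[0,T]}v_j^2+\mu_j^2\int_0^Tv_j^2\,dt .
\]

We have $\zeta(t)=e^{t\bH}\zeta(0)+\int_0^te^{(t-s)\bH}p(s)\,ds$, and $e^{t\bH}$ decays
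exponentially. The Cauchy--Schwarz inequality and Young's convolution inequality give
$\sup|\zeta|+\|\zeta\|_{L^2(0,T)}\le CR$. Thus $\sum_{j\le n}S_j\le CR^2$ and
$\int_0^T\|g\|^2dt\le CR^2$.

For $j>n$, square \eqref{eq:high} and discard the term $\dot v_j^2$:
\[
\mu_j\frac{d}{dt}v_j^2+\mu_j^2v_j^2\le g_j^2,\qquad\text{whence}\qquad
S_j\le2\mu_jv_j(0)^2+2\int_0^Tg_j^2\,dt .
\]
Summing, and using Lemma~\ref{lem:norms} for $y_0$, we obtain $\sum_jS_j\le CR^2$.

The same lemma gives $\|e^{-at}\sum_{j\in J}v_je_j\|_{E_T}^2\le C\sum_{j\in J}S_j$ for
every finite set $J$. So the series $y=e^{-at}\sum_jv_je_j$ converges in $E_T$, and
$\|y\|_{E_T}\le CR$. By \eqref{eq:low}--\eqref{eq:high}, its sum solves \eqref{eq:lin}.
\end{proof}

\section{\texorpdfstring{$H^2$}{H2} stability of the nonlinear system}\label{sec:nl}
We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:K} hold and let $0<a<a_*$. There are $\eps,C>0$ such that the
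following holds for every $y_0\in V$, in particular every $y_0\in D(\cA)$, with
$\|y_0\|_{H^2}\le\eps$. For each $T>0$, the closed-loop system \eqref{eq:closed} has a
unique solution $y\in C([0,T];H^2)\cap L^2(0,T;H^4)$, and
\begin{equation}\label{eq:decay}
\|y(t)\|_{H^2}\le Ce^{-at}\|y_0\|_{H^2},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
We have
\[
\cN(v)-\cN(w)=\tfrac\delta2\big((v+w)(v-w)\big)'-\nu\big((v^2+vw+w^2)(v-w)\big)'' .
\]
By the product estimate in $H^2$, the map $\cN:H^2\to L^2$ is $Cr$-Lipschitz on the ball
$U=\{v:\|v\|_{H^2}\le r\}$ whenever $r\le1$. Let $M$ be as in
Proposition~\ref{prop:lin}. Fix $r>0$ so small that
\begin{equation}\label{eq:ball}
\cN\text{ is $\tfrac1{2M}$-Lipschitz on }U,\qquad
\sat(\bK z)=\bK z\ \text{ for all }y\in U .
\end{equation}
The second requirement can be met because $|z|\le\|y\|$. Set $\eps=r/(4M)$.

Let $0<T\le\infty$. For $w\in E_T$ with values in $U$, let $\Phi_T(w)$ be the solution of
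\eqref{eq:lin} with $f=-\cN(w)$. Since $\cN(0)=0$, Proposition~\ref{prop:lin} and
\eqref{eq:ball} show that $\Phi_T(w)$ is well defined and that
\begin{equation}\label{eq:contr}
\|\Phi_T(0)\|_{E_T}\le M\|y_0\|_{H^2},\qquad
\|\Phi_T(w)-\Phi_T(\tilde w)\|_{E_T}\le\tfrac12\|w-\tilde w\|_{E_T}.
\end{equation}
Moreover, such a $w$ solves \eqref{eq:closed} on $[0,T]$ if and only if $\Phi_T(w)=w$.

\emph{Existence and decay.} Consider the closed ball of $E_\infty$ with center $0$ and
radius $2M\|y_0\|_{H^2}\le r/2$. Its elements take values in $U$. By \eqref{eq:contr},
$\Phi_\infty$ is a contraction of this ball into itself. The fixed point $y$ solves
\eqref{eq:closed} for all times, and the bound $\|y\|_{E_\infty}\le2M\|y_0\|_{H^2}$
contains \eqref{eq:decay}.

\emph{Uniqueness.} Let $\tilde y$ be any solution on $[0,T]$, $T<\infty$, with no
smallness assumed. Since $\|y_0\|_{H^2}\le r/2$, there is a largest $\tau\in(0,T]$ such
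that $\tilde y([0,\tau])\subset U$. On $[0,\tau]$, both $y$ and $\tilde y$ are fixed
points of $\Phi_\tau$, so they coincide by \eqref{eq:contr}. Hence
$\|\tilde y(\tau)\|_{H^2}\le r/2$, and continuity forces $\tau=T$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains \cite[Theorem~4.2]{GLP}, with the same feedback, boundary
conditions and class of solutions. That statement takes $y_0\in D(\cA)$ and gives no value
for $\eps$ or for the rate. Its hypotheses also mention a matrix $\bP$ solving two LMIs,
which enters neither the feedback nor the conclusion.
\end{remark}

\begin{remark}
No rate larger than $a_*$ is possible. Let $y^s$ solve \eqref{eq:closed} with datum
$sy_0$, and let $\bar y$ solve \eqref{eq:lin} with datum $y_0$ and $f=0$. Then
$\|y^s-s\bar y\|_{E_\infty}\le M\|\cN(y^s)\|_{F_\infty}=O(s^2)$ as $s\to0$. So if
\eqref{eq:decay} holds with a rate $a'$ for all small data, it holds with that rate for
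$\bar y$. The choices $y_0=e_1,\dots,e_{n+1}$ give $a'\le a_*$.
\end{remark}

\subsection{Linear case with active saturation}\label{sec:regional}
When $\cN=0$, Theorems~3.1 and~4.1 of \cite{GLP} allow data that saturate the actuators.
These results also follow from Proposition~\ref{prop:lin}. They are stated there for
$y_0\in H^2$, but a solution that is continuous in $H^2$ and satisfies the boundary
conditions necessarily starts in $V$.

The region of attraction is described by the LMIs of \cite{MPW}. Let
$\bP\in\R^{n\times n}$ be symmetric positive definite, $\bD\in\R^{m\times m}$ diagonal
positive definite, and $\bC\in\R^{m\times n}$, with
\begin{equation}\label{eq:lmi}
\begin{gathered}
\begin{pmatrix}
(\bA+\bB\bK)^\top\bP+\bP(\bA+\bB\bK)&\bP\bB-\bC^\top\bD\\
\bB^\top\bP-\bD\bC&-2\bD
\end{pmatrix}\prec0,\\
(\bK-\bC)^\top(\bK-\bC)\preceq\ell^2\bP .
\end{gathered}
\end{equation}
Such matrices exist under Assumption~\ref{as:K}: take $\bC=0$, then $\bP$ a large multiple
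of a Lyapunov matrix for $\bA+\bB\bK$, then $\bD$ a large multiple of $\bI$.

\begin{proposition}
Let $\delta=\nu=0$, let Assumption~\ref{as:K} and \eqref{eq:lmi} hold, and let $0<a<a_*$.
For all $y_0\in V$ and $T<\infty$, system \eqref{eq:closed} has a unique solution on
$[0,T]$. If $z(0)$ lies in $\mathcal R=\{z:z^\top\bP z\le1\}$, then $z(t)\in\mathcal R$
and
\[
\|y(t)\|_{H^k}\le Ce^{-at}\|y_0\|_{H^k},\qquad t\ge0,\quad k=0,2 .
\]
\end{proposition}

\begin{proof}
The first $n$ modes must solve the globally Lipschitz ODE
$\dot z=\bA z+\bB\sat(\bK z)$. Define $z$ by this ODE and put $\phi=\sat(\bK z)-\bK z$.
Then \eqref{eq:closed} is equivalent to \eqref{eq:lin} with the known source
$f=\bb\phi$, which gives existence and uniqueness.

We next follow \cite{MPW}. On $\mathcal R$ we have $|(\bK-\bC)z|\le\ell$. Hence the
corresponding components of $\phi$ and of $\phi+\bC z=\sat(\bK z)-(\bK-\bC)z$ have
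non-positive product. Testing the first inequality of \eqref{eq:lmi} on $(z,\phi)$ yields,
for some $\alpha>0$,
\[
\tfrac{d}{dt}(z^\top\bP z)\le\tfrac{d}{dt}(z^\top\bP z)-2\phi^\top\bD(\phi+\bC z)
\le-\alpha|z|^2\qquad\text{on }\mathcal R .
\]
So $\mathcal R$ is invariant, and $|z(t)|\le Ce^{-ct}|z(0)|$ for some $c>0$. As
$\mathcal R$ is bounded, $\phi$ vanishes after a time independent of
$z(0)\in\mathcal R$. Thus $\|f\|_{F_\infty}\le C\|y_0\|$, and
Proposition~\ref{prop:lin} gives the case $k=2$.

For $k=0$, subtract $\sum_{j>n}e^{\sigma_jt}\langle y_0,e_j\rangle e_j$ from $y$. This
term has $L^2$ norm at most $e^{-at}\|y_0\|$. What remains is the solution with datum
$\sum_{j\le n}\langle y_0,e_j\rangle e_j$. That datum has $H^2$ norm at most $C\|y_0\|$,
so the case $k=2$ completes the proof.
\end{proof}

\section{Stabilization by boundary feedback}\label{sec:bdr}
Now remove the internal control from \eqref{eq:model}. In the chosen set \eqref{eq:bc},
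prescribe one of the four boundary values to be $u(t)$ instead of $0$. As in
\cite[Section~5]{GLP}, the saturated input is $\dot u$, and $u(0)=0$.

We use the lifting of \cite{Cer,GLP}. Let $d$ be a polynomial for which the controlled
boundary value is $1$ and the other three are $0$. For \eqref{eq:clamped} with
$\partial_xy(t,0)=u(t)$, take $d(x)=x(1-x/L)^2$. Put $q=-d''''-\lambda d''$, $w=y-ud$ and
\[
\tilde z=\begin{pmatrix}u\\(w_j)_{j\le n}\end{pmatrix},\qquad
\tilde\bA=\begin{pmatrix}0&0\\(q_j)_{j\le n}&\bA\end{pmatrix},\qquad
\tilde\bB=\begin{pmatrix}1\\-(d_j)_{j\le n}\end{pmatrix}.
\]
For a gain $\tilde\bK\in\R^{1\times(n+1)}$, the closed-loop system is
\begin{equation}\label{eq:bdr}
\begin{cases}
\dot u=\sat(\tilde\bK\tilde z),& u(0)=0,\\
\partial_tw=\cA w+qu-d\sat(\tilde\bK\tilde z)-\cN(w+ud),& w(0)=y_0 .
\end{cases}
\end{equation}
The next statement contains \cite[Theorem~5.1]{GLP}. For the existence of a stabilizing
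gain in the clamped case, see \cite{Cer}.

\begin{theorem}
Assume that $\tilde\bA+\tilde\bB\tilde\bK$ is Hurwitz, and let $a$ satisfy
\eqref{eq:rate} with this matrix in place of $\bA+\bB\bK$. There are $\eps,C>0$ such that,
for every $y_0\in V$ with $\|y_0\|_{H^2}\le\eps$ and every $T<\infty$, system
\eqref{eq:bdr} has a unique solution $(u,w)\in C([0,T])\times E_T$. The function $y=w+ud$
belongs to $C([0,T];H^2)\cap L^2(0,T;H^4)$, and
\[
|u(t)|+\|y(t)\|_{H^2}\le Ce^{-at}\|y_0\|_{H^2},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Take $Y=(u,w)$ as the state, with $\|Y\|_{H^k}^2=u^2+\|w\|_{H^k}^2$, and build the
weighted space on $\R\times V$ and $\R\times D(\cA)$. In \eqref{eq:bdr}, remove $\sat$ and
replace $-\cN(w+ud)$ by a source $f$. Then $\zeta=e^{at}\tilde z$ and $v_j=e^{at}w_j$
satisfy \eqref{eq:low}--\eqref{eq:high} with
\[
\bH=\tilde\bA+\tilde\bB\tilde\bK+a\bI,\qquad p=e^{at}(0,f_1,\dots,f_n)^\top,\qquad
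g=e^{at}\big(f+qu-d\tilde\bK\tilde z\big).
\]
As before, $\bH$ is Hurwitz, $|p|\le e^{at}\|f\|$, and $g-e^{at}f$ is a fixed linear
function of $\zeta$ with values in $L^2$. These are the only properties of $\bH$, $p$ and
$g$ used in the proof of Proposition~\ref{prop:lin}. That proposition therefore holds for
$Y$, the component $u$ being estimated as part of $\zeta$.

The linear maps $Y\mapsto w+ud\in H^2$ and $Y\mapsto\tilde\bK\tilde z$ are bounded for the
norm $\|Y\|_{H^2}$. So \eqref{eq:ball} holds for $Y\mapsto\cN(w+ud)$ and
$\tilde\bK\tilde z$ on a small ball $\|Y\|_{H^2}\le r$. The rest of the proof of
Theorem~\ref{th:main} uses only Proposition~\ref{prop:lin}, \eqref{eq:ball} and
$\cN(0)=0$, and applies to $Y$ unchanged.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}
Once the gain stabilizes the unstable modes, local $H^2$ stabilization of the CH and KS
equations with saturated inputs reduces to one linear estimate and one contraction. The
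LMIs serve only to describe an explicit region of attraction for the linear equation. The
solutions in Theorem~\ref{th:main} never reach the saturation level, and we have not tried
to optimize $\eps$. Estimating the region of attraction of the nonlinear equation for data
that do saturate the actuators is a separate, quantitative problem, which we have not
addressed.

\end{document}
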